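# Stochastic γ-EigenGame Reaches Its Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The γ-EigenGame of Gemp, Chen and McWilliams computes $k$ generalized eigenvectors in parallel from minibatches. Its convergence theorem is asymptotic and requires exact matrices, and convergence on a data stream was left as a conjecture. We prove that conjecture. We also cover the practical, clipped algorithm and allow repeated eigenvalues. The samples need only finite variance, and no noise is injected. For bounded samples and positive eigengaps we then give a global finite-time guarantee: from a random start, all $k$ players reach error $\tilde{\mathcal O}(T^{-1/2})$ after $T$ rounds, and the full-batch algorithm converges linearly. The constants are polynomial in the dimension, with an exponent independent of $k$, but grow exponentially with $k$. We show that the last iterate really can amplify noise by a factor $2^k$.

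## 1 Introduction

Given a symmetric $A\in\mathbb R^{d\times d}$ and a symmetric positive definite $B$, the symmetric generalized eigenvalue problem (SGEP) asks for solutions of
$$Av=\lambda Bv. \tag{1}$$
We order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$, assume $d\ge2$, and seek eigenvectors for the first $k$. In statistical applications both matrices are expectations.

**Canonical Correlation Analysis (CCA):** The off-diagonal blocks of $A$ hold the cross-covariance of two views, and the diagonal blocks of $B$ hold their covariances. A minibatch gives only low-rank estimates of these.

**Independent Component Analysis (ICA):** Here $A$ is a fourth-order cumulant matrix. Its estimates can have heavy tails, so weak moment assumptions matter.

Gemp, Chen and McWilliams (2023), henceforth GCM, assign each eigenvector to a player in a game. Their Theorem 2 states that the players' simultaneous updates converge when $A$ and $B$ are known exactly, the eigengaps are positive and the steps decrease. It gives no rate, and it does not cover the stochastic algorithm used in their experiments. Their Appendix E.2 conjectures convergence for a smoothed stochastic variant. Leaving all their updates unchanged, we contribute

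- almost sure global convergence of both stochastic variants, which settles the conjecture, with an extension to repeated eigenvalues (Theorem 1),
- a global finite-time bound, giving an $\tilde{\mathcal O}(T^{-1/2})$ streaming rate and a linear full-batch rate (Theorem 2),
- an instance on which the noise term of that bound must be exponential in $k$ (Theorem 3).

## 2 The Game: Parents, Deflation, and Equilibria

Player $i$ picks $\hat v_i$ on the unit sphere $\mathcal S$. Its **parents** are the players $j<i$, and its **utility** is
$$u_i=\frac{\hat v_i^\top A\hat v_i}{\hat v_i^\top B\hat v_i}-\sum_{j<i}\frac{(\hat v_j^\top A\hat v_j)(\hat v_i^\top B\hat v_j)^2}{(\hat v_j^\top B\hat v_j)^2\,(\hat v_i^\top B\hat v_i)}.$$
Let $\mathcal N_i$ be the compact set of $B$-orthogonal tuples $(v_1,\dots,v_i)$ of unit vectors with $Av_j=\lambda_jBv_j$. The following is GCM's Nash property with ties allowed.

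**Lemma 1 (Deflation).** *If the parents play a tuple in $\mathcal N_{i-1}$, then $u_i(x)=x^\top M_ix/x^\top Bx$, where*
$$M_i=A-\sum_{j<i}\lambda_j\frac{Bv_jv_j^\top B}{v_j^\top Bv_j}. \tag{2}$$
*The pencil $(M_i,B)$ has eigenvalues $\lambda_i,\dots,\lambda_d$ and $i-1$ zeros. If $\lambda_k>0$, the set of pure Nash equilibria is $\mathcal N_k$.*

*Proof.* Substitution gives (2). Rescale the parents and extend them to a $B$-orthonormal eigenbasis. In this basis $M_i$ becomes $\operatorname{diag}(0,\dots,0,\lambda_i,\dots,\lambda_d)$. If $\lambda_i>0$, the best responses are thus exactly the vectors that extend the tuple to $\mathcal N_i$. Induct on $i$. ∎

## 3 Algorithm: Global Convergence with Minibatches and Auxiliary Variables

For square matrices $M,B$ define
$$F_{M,B}(x)=\frac{(x^\top Bx)Mx-(x^\top Mx)Bx}{x^\top x}.$$
This is bilinear in $(M,B)$ and satisfies $x^\top F_{M,B}(x)=0$. Fix $0<\rho\le\lambda_{\min}(B)$. Collecting GCM's reward and penalty terms gives the following form of their method.

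> **γ-EigenGame.** Draw $\hat v_1,\dots,\hat v_k$ independently and uniformly from $\mathcal S$, and set $w_i=\hat v_i$. In round $t$, machines $\mu=1,\dots,N$ supply samples $A_{t\mu},B_{t\mu}$. Write $\bar B_t=\frac1N\sum_\mu B_{t\mu}$. Using values from the start of the round, every player computes
> $$\Pi_i=I-\sum_{j<i}\frac{w_j\hat v_j^\top}{s_j},\qquad G_{it}=\frac1N\sum_\mu F_{\Pi_iA_{t\mu},\,B_{t\mu}},$$
> $$\hat v_i\leftarrow\frac{\hat v_i+\eta_tG_{it}(\hat v_i)}{|\hat v_i+\eta_tG_{it}(\hat v_i)|},\qquad w_i\leftarrow w_i+\gamma_t(\bar B_t\hat v_i-w_i).$$

There are three variants.

- **Full-batch** (their Algorithm 1). The samples are exact, $w_j=B\hat v_j$, and $s_j=\hat v_j^\top w_j$.
- **Clipped** (their Algorithm 2). Here $s_j=\max(\hat v_j^\top w_j,\rho)$.
- **Smooth** (their Algorithm 3, reading the $A$ in its penalty as the sampled matrix). Here $s_j=\psi(z_j)$, where $\psi(z)=\rho(\bar\rho/\rho)^{1/(1+e^{-z})}$ and $\bar\rho\ge\lambda_{\max}(B)$. Starting from zero, $z_j\leftarrow z_j+\gamma_t(\hat v_j^\top w_j-\psi(z_j))\psi'(z_j)$.

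**Sampling assumption.** Different rounds are independent of each other and of the initial vectors. The samples are symmetric, with means $A,B$ and uniformly bounded second moments. As GCM prescribe, $A_{t\mu}$ is independent of $B_{t\mu}$. The noise may be degenerate or absent.

**Theorem 1 (Stochastic Global Convergence).** *Let $\lambda_k>0$. Let $(\eta_t)$ and $(\gamma_t)$ be deterministic, positive, square-summable and not summable.*

1. *If $\lambda_1,\dots,\lambda_k$ are simple, then in all three variants each $\hat v_i(t)$ converges almost surely to $v_i$ or to $-v_i$. No relation between $\eta_t$ and $\gamma_t$ is needed.*
2. *With arbitrary multiplicities, the distance from $(\hat v_1(t),\dots,\hat v_k(t))$ to $\mathcal N_k$ tends to zero almost surely in the full-batch variant. The same holds in the clipped variant if $\eta_t=\mathcal O(\gamma_t)$.*

The proof is in Appendix B. It also shows that positivity cannot simply be dropped: if $\lambda_1>\lambda_2$ and $\lambda_2<0$, then player 2 converges to $\pm v_1$, the top eigenvector of $(M_2,B)$. GCM's Theorem 2 should therefore be read with the positivity hypothesis of their Theorem 1.

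For the finite-time result, suppose that almost surely
$$\|A_{t\mu}\|,\|B_{t\mu}\|\le1,\qquad \|A_{t\mu}-A\|,\|B_{t\mu}-B\|\le\sigma\le2. \tag{3}$$
Let $\Delta\in(0,1]$ be a lower bound on $\lambda_k$ and on $\lambda_i-\lambda_{i+1}$ for $i\le k$, with $\lambda_{d+1}=-\infty$. Put
$$K=\frac{2k}{\rho\Delta},\qquad Q=dK^k.$$

**Theorem 2 (Finite-Time Global Convergence).** *There is a universal constant $C$ with the following property. Given $\delta\in(0,\frac12)$ and $T\ge1$, let $\iota=\log(2dT/\delta)$ and $S=Q^C\log(2/\delta)$. Run the clipped variant with $\eta_t=\gamma_t=\eta\le(Q\iota)^{-C}$. With probability at least $1-\delta$, for all $S/\eta\le t\le T$,*
$$\max_{i\le k}\operatorname{dist}(\hat v_i(t),\pm v_i)\le e^{-\rho^3\Delta(\eta t-S)/16}+Q^C\sigma\sqrt{\eta\iota}. \tag{4}$$
*For the full-batch variant this holds with $\sigma=0$, $\iota=\log(2d/\delta)$ and no upper limit on $t$.*

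**Corollary 1 (Rates).** *For a universal $C'$ and a suitable constant step, each of the following holds with probability at least $1-\delta$.*

- *If $T\ge(Q\iota)^{C'}$, the clipped variant has error at most $1/T+Q^{C'}\sigma\iota/\sqrt T$ at time $T$.*
- *The full-batch variant reaches error $\varepsilon<1$ within $(Q\iota)^{C'}\log(2/\varepsilon)$ rounds.*

*Proof.* In (4), take $\eta=(S+16\rho^{-3}\Delta^{-1}\log T)/T$ and $\eta=(Q\iota)^{-C}$ respectively. ∎

The main obstacle is that intermediate eigenvectors are saddle points, and a child may be driven very close to one while its parents are still moving. Only the randomness of its starting point is available to free it. Appendix C proves two competing estimates. Any orbit that stays suboptimal is exponentially sensitive to its starting point. Yet once the parents have settled, the dynamics lengthen the image of a great circle only subexponentially. Few starting points can therefore stay suboptimal. Appendix D applies this down the hierarchy.

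**Computational Complexity and Parallelization.** The updates are GCM's, so the state still occupies $\mathcal O(dk)$ memory and their $\mathcal O(dk)$ parallel time per round is retained. All players start in the first round.

## 4 Related Work

For $B=I$, Gemp et al. (2021) give a finite-time analysis of sequential, full-batch EigenGame, and Gemp et al. (2022) give an asymptotic analysis of a parallel stochastic version. Liao et al. (2025) analyze parallel deflation for PCA. Oja's algorithm has global rates with much better constants than ours (Allen-Zhu and Li, 2017). None of these treats a sampled $B$.

For streaming SGEP and CCA, Bhatia et al. (2018) and Gao et al. (2019) obtain rates for one component. Arora et al. (2017) handle $k$ components with quadratic memory. Vary et al. (2024) use $\mathcal O(dk)$ memory and prove convergence to critical points. Chapman et al. (2024) prove a strict saddle property for another objective, so that sufficiently noisy SGD finds the top subspace in polynomial time.

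The closest result is that of Li and Jordan (2023), whose iteration is the update of player 1. They prove error $\tilde{\mathcal O}(T^{-1/2})$ from a warm start. Their global guarantee injects spherical noise and gives $\tilde{\mathcal O}(T^{-1/4})$ with a single step size, after which the local method can be restarted. Theorem 2 needs no warm start, injected noise or restart, and covers every $k$. We know of no earlier global $\tilde{\mathcal O}(T^{-1/2})$ guarantee for $k>1$ ordered generalized eigenvectors in $\mathcal O(dk)$ memory. Our polynomial exponents are large, and we do not improve the dependence on $d$ or $\Delta$ known for $k=1$.

Several tools are borrowed. Comparing blocks of steps with a flow is the ODE method (Benaïm, 1999). Classical saddle avoidance uses exciting noise (Pemantle, 1990) or random initialization of a fixed map (Lee et al., 2016). Muşat and Boumal (2026) treat nonautonomous maps, and Qiu et al. (2026) prove stochastic avoidance without excitation by arguing pathwise. Our Proposition 1 follows this pathwise principle, allowing the critical set to drift with the parents. Its comparison of two orbits resembles that of Jin et al. (2017). Avoidance alone gives no useful time bound, since escape can take exponential time (Du et al., 2017). Our length estimate adapts Yomdin's (1987) idea of controlling volume growth by Taylor approximation along orbits.

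## 5 Example: Noise Amplification Along the Hierarchy

A parent's fluctuations drive those of its children. These can grow from player to player, an effect that control theory calls string instability (Swaroop and Hedrick, 1996).

**Theorem 3 (Exponential Amplification).** *There is a universal $c>0$ such that, for all sufficiently large $k$, some instance satisfying (3) has $d=k+2$, $\rho=98^{-2}$, $\sigma=1/4$, $\Delta\ge ck^{-9}$, and the following property. For every $\eta_t=\gamma_t=\eta\le e^{-k^2}$, the clipped variant at time $T=\lceil\eta^{-2}\rceil$ satisfies*
$$\Pr\big[\operatorname{dist}(\hat v_k(T),\pm v_k)\ge2^k\sqrt\eta\,\big]\ge1/8.$$

At $\eta=e^{-k^2}$ and constant $\delta$ we have $\iota=\mathcal O(k^2)$. Hence the factor $Q^C$ in (4) cannot be replaced by a polynomial in $d,k,1/\rho,1/\Delta$. Appendix E gives the instance.

## 6 Conclusion

γ-EigenGame converges globally on a data stream, with a finite-time guarantee and no change to its updates. Its last iterate can amplify noise exponentially in $k$. We leave open the best polynomial exponents, and whether the burn-in $S$ must also be exponential in $k$.

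## Appendix A. Preliminaries: Flows and Blocks

Below, $C$ and $c$ are positive universal constants that may change between occurrences.

### A.1 One player with exact parents

Call a symmetric pencil $(M,B)$ *normalized* if $\|M\|\le1$ and $\rho I\preceq B\preceq I$. Let $\omega_1\ge\dots\ge\omega_d$ be its eigenvalues, and put
$$b(x)=\frac{x^\top Bx}{x^\top x},\quad r(x)=\frac{x^\top Mx}{x^\top Bx},\quad H(x)=M-r(x)B,\quad F=F_{M,B}=bHx.$$
On $\mathcal S$ we have $\rho\le b\le1$, $|r|\le1/\rho$, $\|bH\|\le2$ and $x^\top Hx=0$. There $bH$ and $F$ are $C$-Lipschitz, while $r$ and $H$ are $C\rho^{-2}$-Lipschitz. Differentiating at $x\in\mathcal S$ gives
$$\nabla r=2Hx/b,\qquad DF=bH-2Bx(Hx)^\top+2Hx(Bx-bx)^\top. \tag{5}$$
The flow $\Phi_\tau$ of $F$ preserves $x^\top x$ and increases $r$ at rate $2|Hx|^2$.

Let $p_l$ be the squared coordinates of $x/\sqrt{x^\top Bx}$ in a $B$-orthonormal eigenbasis. Then $\sum p_l=1$, $r=\sum p_l\omega_l$, and
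$$|Hx|^2\ge\rho\,(Hx)^\top B^{-1}Hx\ge\rho^2\sum_lp_l(\omega_l-r)^2. \tag{6}$$

**Lemma 2 (Local Ascent).** *Suppose $\omega_1-\omega_2\ge g>0$. Let $v$ be a top unit eigenvector and $\mathcal E(x)=\sqrt{\omega_1-r(x)}$. On $\mathcal S$, the function $\mathcal E$ is $C\rho^{-2}$-Lipschitz and $\operatorname{dist}(x,\pm v)\le\sqrt{2/(\rho g)}\,\mathcal E(x)$. If $\mathcal E(x)^2\le g/2$ and $\eta\le1/2$, then*
$$\mathcal E(x+\eta F(x))\le e^{-\eta\rho^3g/8}\mathcal E(x).$$

*Proof.* The first claim follows from $\mathcal E=|(\omega_1B-M)^{1/2}x|/|B^{1/2}x|$. The second follows from $\mathcal E^2\ge g(1-p_1)\ge g\rho\sin^2\angle(x,v)$. Next,
$$r(x+\eta F)-r(x)=\frac{2\eta b|Hx|^2+\eta^2b^2(Hx)^\top H(Hx)}{(x+\eta F)^\top B(x+\eta F)}\ge\frac{\eta\rho}2|Hx|^2.$$
Expanding $\sum p_l(\omega_1-\omega_l)(\omega_2-\omega_l)\ge0$ gives Temple's inequality, $\sum p_l(\omega_l-r)^2\ge(\omega_1-r)(r-\omega_2)$. By (6), the gain in $r$ is at least $\eta\rho^3g\,\mathcal E^2/4$. ∎

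### A.2 Blocks of noisy steps

Let $\Omega_a\subset\mathbb C^d$ be the open $a$-neighborhood of $\mathcal S$. A *field* is a map $E(z)=P(z)/z^\top z$, where $P$ is a vector of real homogeneous cubics with $z^\top P(z)=0$. Put $\|E\|=\sup_{\Omega_{1/4}}|E|$. Since $|z|\le5/4$ and $|z^\top z|\ge7/16$ there, $\|F_{M,B}\|\le9\|M\|\|B\|$ for all matrices $M,B$.

Fix a small universal $h>0$. A *block* is a sequence of fields $E_1,\dots,E_p$ with $\sum\|E_t\|\le20h$. We identify it with the map
$$f(z)=\tilde f(z)\sqrt{\frac{z^\top z}{\tilde f(z)^\top\tilde f(z)}},\qquad\tilde f=(\mathrm{id}+E_p)\circ\dots\circ(\mathrm{id}+E_1).$$
By homogeneity, $f$ acts on $\mathcal S$ as $p$ normalized steps, and $Df(x)x=f(x)$. It is holomorphic on $\Omega_{1/16}$, where $|f-\mathrm{id}|\le Ch$. By Cauchy's estimate we can fix $h$ so that
$$\|Df-I\|\le1/2\quad\text{on }\Omega_{1/32}. \tag{7}$$
The same holds for $\Phi_\tau$ with $\tau\le2h$. Call $f$ *$\beta$-accurate* for a normalized pencil if $|f-\Phi_\tau|\le\beta$ on $\Omega_{1/16}$ for some duration $\tau\in[h,2h]$.

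**Lemma 3 (Noise Averages Out).** *For two blocks of equal length, put $\alpha=\max_q\|\sum_{t\le q}(E_t-E'_t)\|$. Then $|f-f'|\le C\alpha$ on $\Omega_{1/16}$. If $E'_t=\eta_tF$ and $\sum\eta_t\in[h,2h]$, then $f$ is $C(\alpha+\max\eta_t)$-accurate.*

*Proof.* Let $z_t,z'_t$ be the unnormalized orbits of one point. They stay within $20h$ of it, and on that ball every field $E$ is $C\|E\|$-Lipschitz. With $W_q=\sum_{t\le q}(E_t-E_t')$, summation by parts gives
$$\sum_{t\le q}(E_t-E'_t)(z_{t-1})=W_q(z_{q-1})-\sum_{t<q}\big[W_t(z_t)-W_t(z_{t-1})\big].$$
The right side has norm at most $C\alpha$. Hence $|z_q-z'_q|\le C\alpha+C\sum_{t\le q}\|E'_t\||z_{t-1}-z'_{t-1}|$, and Gronwall's inequality applies. The final normalization is Lipschitz. The second claim adds the usual error of Euler's method. ∎

**Lemma 4 (Accurate Blocks).** *If $f$ is $\beta$-accurate and $x,x'\in\mathcal S$, then $\|Df(x)-D\Phi_\tau(x)\|\le C\beta$ and*
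$$r(f(x))\ge r(x)+c|F(x)|^2-C\beta/\rho^2, \tag{8}$$
$$|f(x)-x|\le C(|F(x)|+\beta),\qquad|F(x)|\le C(|F(f(x))|+\beta), \tag{9}$$
$$\big|f(x')-f(x)-e^{\tau b(x)H(x)}(x'-x)\big|\le C\big(\beta+|x'-x|+|H(x)x|\big)|x'-x|. \tag{10}$$

*Proof.* The derivative bound is Cauchy's estimate. For $u\le2h$ we have $F(\Phi_ux)=D\Phi_u(x)F(x)$, so $|F|$ changes by at most a factor 2 along this part of the flow. Together with $|Hx|\ge|F|$, this proves (8) and (9). By (5), $DF(\Phi_ux)=b(x)H(x)+\mathcal O(|H(x)x|)$. The variational equation then gives $D\Phi_\tau(x)=e^{\tau bH}+\mathcal O(|Hx|)$. Taylor's theorem gives (10) when $|x'-x|<1/32$, and otherwise (10) is trivial. ∎

## Appendix B. Asymptotic Convergence

**Proposition 1 (Pathwise Avoidance).** *Let $(M^{(n)},B)$ be normalized pencils with a common spectrum and $M^{(n+1)}-M^{(n)}\to0$. Let $f_n$ be $\beta_n$-accurate for the $n$th pencil, with $\beta_n\to0$. Put $x_{n+1}=f_n(x_n)$, and let $r_n,F_n$ be the values at $x_n$ of that pencil's $r,F$. Then $F_n\to0$, and $r_n\to\omega_1$ for almost every $x_0\in\mathcal S$.*

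*Proof.* **1. The quotient converges.** By (8), $r_{n+1}\ge r_n+c|F_n|^2-o(1)$. Fix a level $y$ outside the spectrum. By (6), for large $n$ the sequence increases whenever it is near $y$. Elsewhere it decreases by at most $o(1)$. So it crosses $y$ downwards only finitely often. Hence $r_n$ has a limit $\omega$. The same inequality gives $F_n\to0$, and (6) shows that $\omega$ is an eigenvalue.

**2. Lower limits have measure zero.** Fix an eigenvalue $\omega<\omega_1$ and put $H_n=M^{(n)}-\omega B$. By compactness and constancy of the inertia, the nonzero eigenvalues of all $H_n$ have modulus at least some $a>0$. The orthogonal projector $P_n$ onto the positive eigenspaces is nonzero. It is a fixed continuous function of $H_n$, so $P_{n+1}-P_n\to0$.

Choose $\epsilon$ small in terms of $a,\rho$, and then $n_0$ large. Let $Z$ be the closed set of points at time $n_0$ whose orbits satisfy $|r_n-\omega|+|H_nx_n|\le\epsilon$ for all $n\ge n_0$. Such orbits obey $|P_nx_n|\le\epsilon/a$.

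Let $e_n$ be the difference of two of them. Suppose that at some $n\ge n_0$,
$$|P_ne_n|\ge|(I-P_n)e_n|,\qquad e_n\ne0. \tag{11}$$
Then $|e_n|\le4\epsilon/a$, so (10) gives
$$e_{n+1}=e^{\tau_nb(x_n)H_n}e_n+\mathcal O(\epsilon+\epsilon/a+\beta_n)|e_n|.$$
The exponential commutes with $P_n$, expands its range by at least $e^{h\rho a}$, and does not expand its kernel. Thus (11) holds at $n+1$, and $|P_{n+1}e_{n+1}|\ge e^{h\rho a/2}|P_ne_n|$. Iterating contradicts boundedness. So no two points of $Z$ have a difference satisfying (11).

Each $x\in Z$ is nearly orthogonal to the range of $P_{n_0}$. An open cone of tangent directions at $x$ therefore satisfies (11) strictly, and $x$ is not a density point of $Z$ in $\mathcal S$. By Lebesgue's density theorem, $Z$ is null. Every orbit with $r_n\to\omega$ lies in such a set for all large $n_0$. By (7) the $f_n$ are local diffeomorphisms of $\mathcal S$, so preimages of null sets are null. A countable union finishes the proof. ∎

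**Proof of Theorem 1.** We prove by induction on $i$ that almost surely:

- (a) the distance from $(\hat v_1,\dots,\hat v_i)$ to $\mathcal N_i$ tends to zero;
- (b) for each fixed $u$, the oscillation of $\hat v_i$ on windows with $\sum\eta_t\le u$ tends to zero as their starting time grows;
- (c) $w_i-B\hat v_i\to0$ and $s_i-\hat v_i^\top B\hat v_i\to0$.

**1. Blocks.** By (c) for the parents, $\limsup_t\|\Pi_i(t)\|$ is bounded by a deterministic constant. Let $\chi_t=\frac1N\sum_\mu\|A_{t\mu}\|\|B_{t\mu}\|$. Its second moments are bounded, by independence. The martingales
$$\sum_t\eta_t\big(G_{it}-F_{\Pi_i(t)A,B}\big),\qquad\sum_t\eta_t(\chi_t-\mathbb E\chi_t)$$
are finite-dimensional and have almost surely summable conditional variances. Both converge almost surely.

Take a large deterministic $L$ and, after finitely many rounds, split time into intervals with $L\sum\eta_t\in[h,2h]$. Since $\|G_{it}\|\le9\|\Pi_i(t)\|\chi_t$, the fields $\eta_tG_{it}$ form a block on all but finitely many intervals.

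At the start of interval $n$, choose a point of $\mathcal N_{i-1}$ nearest to the parents, and let $M^{(n)}$ be the corresponding matrix (2). By (a)–(c) for the parents, $M^{(n+1)}-M^{(n)}\to0$, and $\Pi_i(t)A-M^{(n)}\to0$ uniformly on interval $n$. The pencils $(\|B\|M^{(n)}/L,\ B/\|B\|)$ are normalized, with $\rho/\|B\|$ in place of $\rho$. Their fields are $F_{M^{(n)},B}/L$, and they share a spectrum by Lemma 1. By Lemma 3, the blocks are $o(1)$-accurate for them.

**2. Early rounds.** Condition on all samples and on the parents' initial vectors. This fixes every $G_{it}$ and leaves $\hat v_i(0)$ uniform.

For any field $E$, the map $x\mapsto(x+E(x))/|x+E(x)|$ is real analytic on $\mathcal S$, because $E(x)\perp x$. Scaling $E$ to zero gives a homotopy to the identity. The map thus has degree one and is surjective. By Sard's theorem it has a regular point, and by analyticity almost every point is regular. Hence preimages of null sets are null, however large the early steps are.

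We can therefore apply Proposition 1 from a late interval on. The distance from $\hat v_i$ to the top eigenspace of $(M^{(n)},B)$ tends to zero at the starts of the intervals. Since $F_n\to0$, Lemma 3 applied to partial blocks shows that the motion within each interval also tends to zero. This proves (b), and Lemma 1 gives (a). If the eigenvalues are simple, $\mathcal N_i$ is finite, so $\hat v_i$ converges.

**3. Auxiliary variables.** Claim (c) is trivial in the full-batch variant. Otherwise, martingale convergence gives $R_t=\sum_{l\ge t}\gamma_l(\bar B_l-B)\hat v_i(l)\to0$. The vector $\tilde w_t=w_i(t)+R_t$ satisfies
$$\tilde w_{t+1}=(1-\gamma_t)\tilde w_t+\gamma_t(B\hat v_i(t)+R_t).$$
Once $\gamma_t\le1$, this is a running average. It gives total weight at most $e^{-u}$ to everything preceding a final window with $\sum\gamma_l\ge u$. On the shortest such window $\hat v_i$ oscillates by $o(1)$, either because it converges, or by (b) and $\eta_t=\mathcal O(\gamma_t)$. Letting $u\to\infty$ gives $w_i-B\hat v_i\to0$. Since $\hat v_i^\top B\hat v_i\ge\rho$, this proves (c) for the clipped variant.

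In the smooth variant, $\hat v_i^\top w_i\to q=v_i^\top Bv_i\in[\rho,\bar\rho]$, and the increments of $z_i$ tend to zero. Fix any $y\in(q,\bar\rho)$. At late times, whenever $\psi(z_i)\ge y$, the variable $z_i$ decreases by at least $\gamma_t(y-q)\psi'(z_i)/2$. A run of such steps stays in a compact interval, where $\psi'$ is bounded below. The run must end, because $\sum\gamma_t=\infty$. Afterwards $z_i$ can exceed $\psi^{-1}(y)$ by at most one increment. Thus $\limsup\psi(z_i)\le q$, which is automatic if $q=\bar\rho$. The lower bound is symmetric, and (c) follows. ∎

## Appendix C. Escaping Saddles in Finite Time

**Proposition 2 (Escape).** *There are universal $C_0\ge1$ and $c_0>0$ with the following property. Let $f_1,\dots,f_m$ be arbitrary blocks. Let $f_{m+1},\dots,f_{m+n}$ be $n^{-2}$-accurate for one normalized pencil and one duration $\tau$. Suppose $0<g\le1$ and*
$$n\ge(d/(\rho g))^{C_0},\qquad n\ge C_0m/(\rho^2g).$$
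*If $x_0$ is uniform on $\mathcal S$ and $x_j=f_j(x_{j-1})$, then*
$$\Pr\big[r(x_j)\le\omega_1-g\text{ for all }m\le j\le m+n\big]\le e^{-c_0\rho^2gn}.$$

Call the initial points in this event *stuck*. Write $\beta=n^{-2}$ and $\Psi_j=f_j\circ\dots\circ f_1$. Summing (8) shows that every orbit satisfies
$$\sum_{j=m}^{m+n}|F(x_j)|^2\le C/\rho. \tag{12}$$
The next two lemmas assume the hypotheses of the proposition, with $C_0$ large.

**Lemma 5 (Stuck Orbits Expand).** *If $x_0$ is stuck, then for some $J\in[m,m+n]$,*
$$\big\|D\Psi_J(x_0)|_{x_0^\perp}\big\|\ge2^{-m-1}e^{h\rho^2gn/4}.$$

*Proof.* *Approach:* We transport a covector backwards along the orbit and show that its Rayleigh quotient for $H$ barely decreases.

**1. The exact flow.** Let primes denote derivatives in reversed time. Then $x'=-F$ and $H'=2|Hx|^2B$, and a transported covector obeys $\xi'=DF^\top\xi$. Both $\xi^\top x$ and $\xi^\top F$ are conserved, the first because $DF(x)x=F(x)$. Take $\xi\perp x$ and define
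$$q=\xi^\top H\xi/|\xi|^2,\qquad\pi=\xi^\top F/|\xi|.$$
Scale so that $|\xi|=1$ at the instant considered, and put $y=\xi^\top Bx$ and $p=\xi^\top Hx=\pi/b$. By (5),
$$\xi'=bH\xi-2yHx+2p(Bx-bx),\qquad(|\xi|^2)'=2bq.$$
Cauchy–Schwarz gives $\xi^\top B\xi\ge y^2/b$. Therefore
$$\begin{aligned}(\xi^\top H\xi)'&=2b|H\xi|^2-4y(H\xi)^\top Hx+2|Hx|^2\xi^\top B\xi+4p(H\xi)^\top(Bx-bx)\\&\ge2b\,|H\xi-(y/b)Hx|^2-8|p|/\rho\\&\ge2b(q-yp/b)^2-8|p|/\rho\\&\ge2bq^2-16|p|/\rho.\end{aligned}$$
We obtain
$$(\log|\xi|)'=bq,\qquad q'\ge-16|\pi|/\rho^2,\qquad\pi'=-bq\pi. \tag{13}$$

**2. The terminal covector.** By (12), some $J\in[m+n/2,m+n]$ has $|F(x_J)|\le C(\rho n)^{-1/2}$. Let $v$ be a top unit eigenvector and $\xi_J=v-(v^\top x_J)x_J$. Since $x_0$ is stuck,
$$\xi_J^\top H\xi_J=v^\top Hv-2(v^\top x_J)v^\top Hx_J\ge\rho g-2|F(x_J)|/\rho.$$
As $|\xi_J|\le1$, we get $q_J\ge3\rho g/4$. Also $|\pi_J|\le C(\rho n)^{-1/2}$.

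**3. The actual blocks.** Set $\xi_{j-1}=Df_j(x_{j-1})^\top\xi_j$. Homogeneity keeps $\xi_j\perp x_j$. For $j>m$, project $\xi_j$ onto $\Phi_\tau(x_{j-1})^\perp$ and transport it back by the exact flow. The result differs from $\xi_{j-1}$ by relative error $C\beta$. Along this transport $|\pi|$ changes by a bounded factor, since $|bq|\le2$.

Put $\ell_j=C\rho^{-2}(|\pi_j|+\beta)$. By (13), $q\ge q_j-\ell_j$ throughout the transport, and $q_{j-1}\ge q_j-\ell_j$. As long as $q_j-\ell_j\ge\rho g/2$, (13) also gives
$$|\xi_{j-1}|\ge(1-C\beta)e^{h\rho^2g/2}|\xi_j|,\qquad|\pi_{j-1}|\le e^{-h\rho^2g/2}|\pi_j|+C\beta.$$
Going down from $J$, up to and including a first violation of this condition, the total loss is thus
$$\sum\ell_j\le C\rho^{-4}g^{-1}(|\pi_J|+n\beta)<\rho g/4.$$
So no violation occurs, and $|\xi_m|\ge\frac12e^{h\rho^2gn/4}|\xi_J|$. By (7), the first $m$ blocks cost at most a factor $2^m$. Finally, $\xi_0=D\Psi_J^\top\xi_J$ is tangent at $x_0$. ∎

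**Lemma 6 (Circles Grow Slowly).** *For $J\in[m,m+n]$, the image under $\Psi_J$ of any great circle has length, counted with multiplicity, at most*
$$2^m\exp\big(Cd\rho^{-1}n^{13/14}\log n\big).$$

*Proof.* Put $\ell=\lceil n^{1/7}\rceil$, $s=\lceil n^{1/14}\rceil$, $R=2^{-s}/32$, and $\epsilon=cR$ with $c$ small.

**1. Cells.** On each orbit, *mark* the times $j\in[m,J]$ for which $j=J$, or $\ell$ divides $j-m$, or $|F(x_j)|>\ell^{-3}$. By (12) there are at most $Cn^{6/7}/\rho$ marks.

Fix an $\epsilon$-net of $\mathcal S$ with at most $(3/\epsilon)^d$ points. The *label* of an orbit lists its marked times and a nearest net point at each. Cut the circle into $\mathcal O(2^m/\epsilon)$ arcs of length at most $2^{-m}\epsilon$. A *cell* consists of the points of one arc that share one label. The number of cells is at most
$$\frac{C2^m}{\epsilon}\big((n+2)(3/\epsilon)^d\big)^{Cn^{6/7}/\rho}\le2^m\exp(Cd\rho^{-1}n^{13/14}).$$

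**2. Orbits from one cell stay within $R/4$.** Let $e_j$ be the difference of two such orbits. By (7), $|e_j|\le\epsilon$ for $j\le m$. At marked times $|e_j|\le2\epsilon$.

Consider consecutive marks $j_0,j_1$ with $2\le j_1-j_0\le\ell$. By (9), both orbits have $|F|\le C\ell^{-3}$ for $j_0\le j<j_1$, and both move by at most $C\ell^{-2}$ in this window. Since $\ell\ge1/\rho$ and $\epsilon\le\ell^{-2}$, (10) gives
$$e_{j+1}=Ve_j+\mathcal O(\ell^{-2})|e_j|,\qquad V=e^{\tau b(x_{j_0})H(x_{j_0})}=V^\top.$$
By (7), consecutive norms $|e_j|$ are within a factor 2 of each other, and we may assume they are nonzero. For interior $j$, symmetry gives $e_j^\top Ve_{j-1}=(Ve_j)^\top e_{j-1}$. Hence
$$(1-C\ell^{-2})|e_j|^2\le|e_{j+1}||e_{j-1}|.$$
The second differences of $\log|e_j|$ are thus at least $-C\ell^{-2}$. On a window of length at most $\ell$, it follows that $\log|e_j|$ exceeds its larger endpoint value by at most $C$. So $|e_j|\le C\epsilon\le R/4$.

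**3. Polynomial approximation.** Fix a cell and a reference orbit from it. Split the $J\le2n$ blocks into at most $\lceil2n/s\rceil$ consecutive groups of at most $s$ blocks. By (7), each group's composition is holomorphic on the complex ball of radius $R$ about its reference point, and it maps that ball into a ball of radius 1. By Cauchy's estimate on complex lines, its Taylor polynomial of degree $10n$ has error at most $2^{-10n}$ on the ball of radius $R/2$.

Parametrize the circle as $x(\varphi)=u\cos\varphi+u'\sin\varphi$, and compose it with all these Taylor polynomials. The result is a vector $P(\varphi)$ of real trigonometric polynomials of degree at most $D=(10n)^{\lceil2n/s\rceil}$.

Take $\varphi$ in the cell and a complex $\zeta$ with $|\zeta-\varphi|\le2^{-3n}$. By (7), the orbit of $x(\zeta)$ stays within $2^{1-n}\le R/8$ of the orbit of $x(\varphi)$. By induction over the groups, the accumulated Taylor error is at most $2n\,2^{2n}2^{-10n}\le2^{-3n}\le R/8$. Step 2 ensures that all arguments in this induction remain in the balls of radius $R/2$.

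So $|P-\Psi_J\circ x|\le2^{-3n}$ on this disc. At $\varphi$ we get $|P|\le2$ and, by Cauchy's estimate, $|P'-(\Psi_J\circ x)'|\le1$.

A nonconstant coordinate $P_l$ takes each value at most $2D$ times, so $\int_{|P_l|\le2}|P_l'|\le8D$. Each cell therefore contributes length at most $2\pi+8dD$. Multiply by the number of cells and use $\log D\le Cn^{13/14}\log n$. ∎

**Proof of Proposition 2.** Let $u$ be a uniform unit tangent vector at $x_0$. For any unit tangent vector $e$, we have $\mathbb E_u|e^\top u|\ge\mathbb E_u(e^\top u)^2\ge1/d$. Hence
$$\mathbb E\big\|D\Psi_J(x_0)|_{x_0^\perp}\big\|\le d\,\mathbb E|D\Psi_J(x_0)u|.$$
By rotation invariance, the last expectation is the mean length of the image of a random great circle, divided by $2\pi$. Lemmas 5 and 6, Markov's inequality and a union bound over $J$ give
$$\Pr[\text{stuck}]\le(n+1)d\,2^{2m+1}\exp\big(Cd\rho^{-1}n^{13/14}\log n-h\rho^2gn/4\big).$$
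For large $C_0$ this is at most $e^{-h\rho^2gn/8}$. ∎

## Appendix D. Error Propagation

**Proof of Theorem 2.** We may assume $T\ge S/\eta$. Put
$$L=k/\rho,\quad g=\Delta/L,\quad a=\rho^3\Delta/16,\quad p=\lceil h/(L\eta)\rceil,\quad\nu=d^4\sigma\sqrt{L\eta\iota}.$$
By (3), $|w_j|\le1$ always, so $\|\Pi_i\|\le L$. Each group of $p$ consecutive fields $\eta G_{it}$ is therefore a block. The pencil $(M_i/L,B)$ is normalized and has top gap at least $g$. We compare these blocks with its exact steps of size $L\eta$. Note that $\tau=L\eta p\in[h,2h]$ and $K^{-C}\le a\eta p\le1$.

**1. Noise.** The field $G_{it}-F_{\Pi_i(t)A,B}$ is described by $d^4$ coefficients. Each is a martingale difference bounded by $CL\sigma$, and each multiplies a function bounded by $C$ on $\Omega_{1/4}$. Apply Azuma's inequality coordinatewise and take a union bound. With probability at least $1-\delta/2$, for all players and up to time $T$,
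$$\Big\|\sum_{t\in I}\eta\big(G_{it}-F_{\Pi_i(t)A,B}\big)\Big\|\le C\nu,\qquad\Big|\sum_{l<t}\eta(1-\eta)^{t-1-l}(\bar B_l-B)\hat v_i(l)\Big|\le C\nu. \tag{14}$$
Here $I$ ranges over the initial segments of blocks.

**2. The induction.** Let $n_i=\lceil(dK^i)^{C_2}\log(2/\delta)\rceil$, $t_i=3pn_i$ and $t_0=0$. We first choose a universal $C_1$, then $C_2$, and finally the constant of the theorem. We claim that on the event (14), apart from probability $\delta/(2k)$ per player, there is a choice of sign for $v_i$ such that
$$\mathrm{err}_i(t):=|\hat v_i(t)-v_i|+|w_i(t)-Bv_i|\le K^{C_1i}\big(e^{-a\eta(t-t_i)}+\nu\big)\quad\text{for }t_i\le t\le T. \tag{15}$$

Assume this for the parents of player $i$. Clipping moves $\hat v_j^\top w_j$ no farther from $v_j^\top Bv_j\ge\rho$, so $|s_j-v_j^\top Bv_j|\le\mathrm{err}_j$. Hence $\|\Pi_iA-M_i\|\le C\rho^{-2}\sum_{j<i}\mathrm{err}_j$. For a block starting at $t\ge t_{i-1}$, the discrepancy in Lemma 3 thus satisfies
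$$\alpha\le K^{C_1(i-1)+C}\big(e^{-a\eta(t-t_{i-1})}+\nu\big). \tag{16}$$

**3. Escape.** Let $m=\lfloor\rho^2gn_i/(4C_0)\rfloor$. If $C_2$ is large, then $mp\ge2t_{i-1}$, $a\eta pm/2\ge\sqrt{n_i}$, and the prefactor in (16) is at most $n_i$. The bound on $\eta$ makes $\nu+L\eta\le n_k^{-5}$. So every block after the first $m$ has $\alpha+L\eta\le n_i^{-3}$, and it is $n_i^{-2}$-accurate by Lemma 3.

The blocks of player $i$, and hence their accuracy, are determined by the samples and the parents' initial vectors. Condition on these, and apply Proposition 2 with $g/4$ whenever its hypotheses hold. Apart from probability $e^{-c_0\rho^2gn_i/4}\le\delta/(2k)$, we have $\mathcal E(\hat v_i)^2\le g/4$ at some block boundary between rounds $mp$ and $2pn_i$.

**4. Contraction.** Suppose a later block starts at $x$ with $\mathcal E(x)^2\le g/4$. By Lemmas 2 and 3, after $l\le p$ of its steps,
$$\mathcal E(\hat v_i)\le e^{-2a\eta l}\mathcal E(x)+C\rho^{-2}\alpha.$$
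Since $\alpha\le n_i^{-3}$, the condition $\mathcal E^2\le g/4$ persists at block boundaries. The contraction rate $2a$ is twice the decay rate in (16), so summing the geometric series costs only a factor $K^C$. For $t\ge2pn_i$ this gives
$$\operatorname{dist}(\hat v_i(t),\pm v_i)\le K^{C_1(i-1)+C}\big(e^{-a\eta(t-2pn_i)}+\nu\big).$$
For $t\ge t_i$ the right side is below $1/2$. Each step has length below 1, so the sign stays fixed.

Unrolling the update of $w_i$ from $t_i$ and using (14),
$$|w_i(t)-Bv_i|\le2(1-\eta)^{t-t_i}+\sum_{l=t_i}^{t-1}\eta(1-\eta)^{t-1-l}|\hat v_i(l)-v_i|+C\nu.$$
As $a\le1/16$, this costs only another constant factor. The accumulated factor $K^C$ does not depend on $C_1$ or $C_2$. Choosing $C_1$ larger than its exponent proves (15).

Finally, $\eta t_k\le n_k$, and for a large constant in the theorem $S\ge n_k+C_1k\log K/a$. So (15) implies (4). In the full-batch variant, $\nu=0$ and $w_i=B\hat v_i$, and no union bound over time is needed. ∎

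## Appendix E. Amplification is Exponential

**Proof of Theorem 3.** *Approach:* We let noise drive only player 1 at first order, solve the linearized cascade, and then bound the nonlinear terms.

**1. The instance.** Let $d=k+2$, $\theta=3/4$, and let $Z$ be the shift with $Ze_l=e_{l+1}$ and $Ze_d=0$. Put $R=(I-\theta Z)^2$ and $U=32R$. Then $\|R^{-1}\|\le16$, $\|U^{-1}\|\le1/2$ and $\|U\|\le98$.

Let $s=c_1k^{-4}$ for a small universal $c_1$. Put $\Delta=s^2/d$ and $\lambda_l=1+(d-l)\Delta$. Use one machine, with
$$B_t=B=U^{-\top}U^{-1},\qquad A=U^{-\top}\operatorname{diag}(\lambda_l)U^{-1},$$
$$A_t=A+\varepsilon_tU^{-\top}(e_1e_2^\top+e_2e_1^\top)U^{-1},$$
where the $\varepsilon_t$ are independent uniform signs. This instance has the stated parameters. The columns $u_l$ of $U$ are $B$-orthonormal eigenvectors. Put $v_l=u_l/|u_l|$ and $b_l=|u_l|^{-2}$.

In tangent coordinates $y_i\in v_i^\perp$, the mean update direction has linearization
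$$(\mathcal Jy)_i=b_i\Big[(M_i-\lambda_iB)y_i-\lambda_i\sum_{j<i}b_j^{-1}Bv_j\,(v_i^\top By_j)\Big].$$
Errors in $w_j$ and $s_j$ do not appear, because they are multiplied by $\hat v_j^\top A\hat v_i$, which vanishes at equilibrium. The noise at equilibrium is $\varepsilon_t\zeta$, with $\zeta_1=Bu_2/|u_1|^3$ and $\zeta_i=0$ for $i\ge2$. For $i=2$ this uses $\Pi_2Bu_1=0$.

The operator $\mathcal J$ is block triangular, with norm at most $K^C$. Its diagonal blocks are symmetric with eigenvalues at most $-\rho^2\Delta$. Scaling block $i$ by $K^{-Ci}$ makes its off-diagonal part smaller than $\rho^2\Delta/2$. Hence
$$\|(I+\eta\mathcal J)^t\|\le Q^C(1-\eta\rho^2\Delta/2)^t. \tag{17}$$

**2. The resolvent.** Let $y^*=(sI-\mathcal J)^{-1}\zeta$ and write $y^*_i=UX_i/|u_i|$. Multiplying block $i$ of the defining equation by $|u_i|^3U^\top$ gives
$$s|u_i|^2U^\top UX_i+D_iX_i+\lambda_i\sum_{j<i}X_j(i)e_j=\mathbf 1_{i=1}e_2.$$
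Here $D_i$ is diagonal, with entries $\lambda_i$ for $l<i$ and $\lambda_i-\lambda_l\in[0,s^2]$ for $l\ge i$.

Divide rows $l<i$ by $\lambda_i$ and rows $l\ge i$ by $1024s|u_i|^2$. With $Y=1024s|u_1|^2X$, the system becomes $(\mathcal T+\mathcal P)Y=f^*$. Here $f^*_i=\mathbf 1_{i=1}e_2$, the operator $\mathcal P$ is block diagonal with blocks of norm at most $Cs$, and
$$(\mathcal TY)_i(l)=\begin{cases}Y_i(l)+Y_l(i),&l<i,\\(R^\top RY_i)(l),&l\ge i.\end{cases}$$

We solve $\mathcal TY=f$ successively in $i$, setting entries with nonpositive indices to zero. Rows $l<i$ give $Y_i(l)=f_i(l)-Y_l(i)$. Since $R^\top$ is upper triangular, the remaining rows determine $(RY_i)(l)$ for $l\ge i$, as a vector of norm at most $16|f_i|$. Solving this second-order recurrence gives, for $n\ge0$,
$$Y_i(i+n)=(n+2)\theta^{n+1}Y_i(i-1)-(n+1)\theta^{n+2}Y_i(i-2)+\mathcal O(|f_i|). \tag{18}$$
So $\mathbf q_i=(Y_i(i+1),\,Y_i(i+2),\,Y_{i-1}(i+1))^\top$ satisfies
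$$\mathbf q_i=\begin{pmatrix}-3\theta^2&0&2\theta^3\\-4\theta^3&0&3\theta^4\\0&1&0\end{pmatrix}\mathbf q_{i-1}+\mathcal O(|f_i|).$$
The characteristic polynomial is $(z-\theta^2)(z^2+4\theta^2z+\theta^4)$. Its roots are distinct, and the dominant one has modulus $\kappa=(2+\sqrt3)\theta^2>2.09$.

Use the norm $\|Y\|_\kappa=\max_i\kappa^{-i}|Y_i|$. The recurrence gives $|\mathbf q_i|\le Ck\kappa^i\|f\|_\kappa$. By (18) and the rows $l<i$, the same bound holds for every entry of $Y_i$. Thus $\|\mathcal T^{-1}\|_\kappa\le Ck^2$.

Now let $Y^0=\mathcal T^{-1}f^*$. Then $Y^0_1=R^{-1}R^{-\top}e_2$, so $\mathbf q_1=(1+4\theta^2,\ 2\theta+6\theta^3,\ 0)^\top$, and the recurrence is unforced afterwards. Both $\mathbf q_1$ and the matrix are rational. Its components along the two irrational eigenspaces are therefore conjugate in $\mathbb Q(\sqrt3)$, and they can only vanish together. In that case $\mathbf q_1$ would be an eigenvector for $\theta^2$, which the third row rules out. The third row also shows that the dominant eigenvector cannot vanish in both of its first two coordinates. Hence $|Y^0_k|\ge c\kappa^k$ for large $k$.

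A Neumann series gives $\|Y-Y^0\|_\kappa\le Ck^4s$. For small $c_1$ we conclude that $|Y_k|\ge c\kappa^k$, and so $|y^*_k|\ge c\kappa^k/s$.

**3. The linear variance.** Let $h_t$ be block $k$ of $(I+\eta\mathcal J)^t\zeta$. Summing a geometric series gives $y^*_k=\eta\sum_{t\ge0}(1+\eta s)^{-t-1}h_t$. By Cauchy–Schwarz,
$$\eta\sum_{t\ge0}|h_t|^2\ge2s|y^*_k|^2\ge c\kappa^{2k}.$$
Put $T_0=\lfloor T/2\rfloor$ and $V=\eta\sum_{t=T_0}^{T-1}\varepsilon_th_{T-1-t}$. Since $Q=e^{\mathcal O(k\log k)}$ and $\eta\le e^{-k^2}$, the omitted tail is negligible by (17). Thus $\mathbb E|V|^2\ge c\eta\kappa^{2k}$.

A Rademacher sum satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. By the Paley–Zygmund inequality, $|V|\ge c\kappa^k\sqrt\eta$ with probability at least $3/16$.

**4. The nonlinear terms.** For large $k$, Theorem 2 applies with $\delta=0.01$. By (15), with probability at least $0.99$, all $\mathrm{err}_i(t)$ are at most $\epsilon=Q^C\sqrt{\eta\iota}$ throughout $[T_0,T]$. Negating a pair $(\hat v_j,w_j)$ commutes with the algorithm, so we may align the signs with those of the $u_j$ at time $T_0$.

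Let $y_i(t)$ be the projection of $\hat v_i(t)$ onto $v_i^\perp$. While all errors are at most $\epsilon$,
$$y(t+1)=(I+\eta\mathcal J)y(t)+\eta\varepsilon_t\zeta+\eta\varepsilon_t\mathbf r_t+\eta\mathbf r'_t.$$
Here $\mathbf r_t$ is determined by the past, $|\mathbf r_t|\le K^C\epsilon$, and $|\mathbf r'_t|\le K^C(\epsilon^2+\eta)$. Define $\mathbf r_t=0$ when some error exceeds $\epsilon$.

Unroll from $T_0$ and use (17). The initial condition and the terms $\mathbf r'_t$ contribute at most $Q^C\eta\iota$. The terms $\varepsilon_t\mathbf r_t$ are martingale differences, so their contribution has $L^2$ norm at most $Q^C\sqrt\eta\,\epsilon$. By Chebyshev's inequality, with overall probability at least $0.98$,
$$|y_k(T)-V|\le Q^C\eta\iota\le\sqrt\eta.$$
Finally, $\operatorname{dist}(\hat v_k,\pm v_k)\ge|y_k|$, $c\kappa^k-1\ge2^k$ for large $k$, and $3/16-0.02>1/8$. ∎
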